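# Fractional Orders of Protection in Noise-assisted Quantum Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-assisted feedback stabilizes a continuously measured quantum code with Brownian drives, triggered by a reduced filter that ignores the realization of these drives. We ask whether it preserves the order of protection of the code as the error rate $\gamma$ tends to zero. With fixed thresholds and gains, it does not. For the three-qubit bit-flip code with three equally strong parity measurements, the lifetime of the logical information is $\gamma^{-4/3+o(1)}$, against at least $\gamma^{-2+o(1)}$ without feedback. No recovery based on the measurement record and the final state can undo the loss. For a natural extension to an odd number $n$ of qubits the exponent is exactly $1+1/n$, so it decreases with the distance. For the toric code of odd distance $d$ it is at most $(d+3)/4$. For the three-qubit scheme with majority-vote readout and trigger threshold $1-\gamma^a$, $0<a<1$, we compute the exponent of the logical error rate. It equals two if and only if $a\ge 2\sqrt2-2$.

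## 1 Introduction

Continuous-time quantum error correction monitors the checks of a code weakly and feeds the noisy signals back to the qubits [1]. Cardona, Sarlette and Rouchon [2] proposed to use pure noise as the control signal (see also [3]). A Brownian drive is applied to a qubit once the estimated probability that it is flipped reaches a threshold. They proved exponential stabilization of the three-qubit code space and derived a reduced filter on the syndrome populations. They examined the protection of logical information by simulation.

Other work treats tracking and deterministic corrections. Van Handel and Mabuchi [4] reduced error tracking to a Wonham filter [5], and observed that instantaneous Pauli corrections leave the rate of information loss unchanged. Mohseninia et al. [6] derived approximate logical error rates for several tracking filters, essentially quadratic in $\gamma$ for the best ones. Atalaya et al. [7, 8] identified misdiagnosed single errors as a source of logical errors, and optimized double-threshold filters using approximate formulas. Guatto et al. [9] recently compared controllers based on reduced filters numerically. Misdiagnosis is also studied in sequential statistics, where Warner and Fellouris [10] bound its probability for CuSum rules.

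A wrong Pauli correction can be accounted for afterwards, because one knows which operator was applied. An unrecorded noisy drive gives no such knowledge. This leads to our question: *how much of the distance of a code survives noise-assisted feedback, if the final decoder is optimal?*

In this paper we answer it through the exponent $\nu$ in the lifetime $\gamma^{-\nu+o(1)}$, which we call the order. The table gives the main cases. It assumes the reduced filter, unrecorded drives and equal measurement strengths, with everything except $\gamma$ held fixed.

| Code and measured checks | No feedback | Noise-assisted feedback |
|---|---|---|
| Three-qubit code, three parities | $\ge2$ | $4/3$ |
| Three-qubit code, two parities | $\ge2$ | $(1+\sqrt2)/2$ |
| Five-qubit code, standard generators | $\ge2$ | $1/2+1/\sqrt3$ |
| $n$-qubit bit-flip code, $n$ odd, checks $\prod_{j\ne i}Z_j$ | $\ge(n+1)/2$ | $1+1/n$ |
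| Toric code, $d$ odd, bit flips | $\ge(d+1)/2$ | $\le(d+3)/4$ |
| Any code of Section 2.1, all stabilizers | $\ge\lceil d/2\rceil$ | $<2$ |

To our knowledge, none of the closed-loop exponents was known. They arise because errors share checks, so one fluctuation of the record can make several errors plausible at once. With probability bounded below, the controller then drives each suspected qubit in turn and completes the result to a logical operator.

Section 2 sets up the model and the open-loop benchmark. Section 3 proves two general bounds for the closed loop. Section 4 evaluates them on the codes above and treats thresholds that depend on $\gamma$.

**Remark 1.1 (Conventions and Brownian tubes).** We write $L=\ln(1/\gamma)$ and take $\gamma$ small. Positive constants $c,C$ may change from line to line and never depend on $\gamma$.

The *tube* of velocity $v$, width $w$ and duration $t$ is the event $\{\sup_{u\le t}|V_u-V_0-vu|\le w\}$. For a standard Brownian motion $V$ in $\mathbb R^m$, the Cameron–Martin formula and the usual small-ball estimate give it probability at least
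$$
c\,\exp\!\big(-(\tfrac12|v|^2+C_m w^{-2})\,t\big), \tag{1}
$$
where $c$ is independent of $t$ and $C_m$ depends only on $m$. Straight tubes and exponential martingales are the standard tools for such rare events; see [11] for related asymptotics.

## 2 Continuous-time dynamics of a monitored stabilizer code

### 2.1 Model and feedback law

We measure checks $S_1,\dots,S_m$ that generate the stabilizer group of a code, with strengths $\Gamma_i$ and efficiencies $\eta_i$. Put $\kappa_i=16\eta_i\Gamma_i>0$. Pauli errors $E_1,\dots,E_n$ each occur at rate $\gamma$. For bit-flip codes, $E_j=X_j$.

Let $H_{ij}=1$ if $S_i$ and $E_j$ anticommute, and $H_{ij}=0$ otherwise. We assume that the columns of $H$ are nonzero and distinct. A *pattern* $e\in\mathbb F_2^n$ stands for $E^e=\prod_jE_j^{e_j}$ and has syndrome $He$. We write $1_A$ for the pattern with support $A$, and $1_j$ for $1_{\{j\}}$.

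For each syndrome $s$, fix a pattern $D(s)$ of minimum Hamming weight $\|s\|$ with that syndrome. A pattern $z$ is *logical* if $Hz=0$ and $E^z$ acts nontrivially on the code. We assume such patterns exist, and let $d$ be their least Hamming weight.

The controller applies the Hamiltonian increments $\sigma_jE_j\,dB_j$, with independent Brownian motions $B_j$. The state conditioned on the measurement record $Y$ obeys the reduced filter of [2]:
$$
\begin{aligned}
d\hat\rho={}&\sum_i\Gamma_i\mathcal D_{S_i}(\hat\rho)\,dt+\sum_j(\gamma+\sigma_j^2)\,\mathcal D_{E_j}(\hat\rho)\,dt\\
&+\sum_i\sqrt{\eta_i\Gamma_i}\,\mathcal M_{S_i}(\hat\rho)\big(dY_i-2\sqrt{\eta_i\Gamma_i}\operatorname{Tr}(S_i\hat\rho)\,dt\big).
\end{aligned}\tag{2}
$$
Here $\mathcal D_E(\rho)=E\rho E-\rho$ and $\mathcal M_S(\rho)=S\rho+\rho S-2\operatorname{Tr}(S\rho)\rho$. The initial state lies in the code space.

Let $p_s$ be the population of syndrome $s$, and set $\bar p_j=\sum_{s:\,D(s)_j=1}p_s$. Given thresholds $\frac12<\beta_j<\alpha_j<1$ and amplitudes $\bar\sigma_j>0$, the feedback law is:

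1. If $\bar p_j\ge\alpha_j$, set $\sigma_j=\bar\sigma_j$.
2. If $\bar p_j\le\beta_j$, set $\sigma_j=0$.
3. Otherwise leave $\sigma_j$ unchanged.

For three qubits this is the hysteresis law of [2]. All gains vanish whenever $p_0\ge\frac12$. Unless stated otherwise, thresholds and amplitudes do not depend on $\gamma$.

### 2.2 Classical representation and order of protection

As in [4], substitution in (2) gives $\hat\rho_t=\sum_e\pi_t(e)E^e\rho_0E^{e\dagger}$, where $\pi_t$ is the Wonham filter of a hidden pattern $e_t$ with $e_0=0$. Coordinate $j$ flips through *faults*, at rate $\gamma$, and through *induced flips*, at rate $\sigma_j^2$. The shifted record $V_i(t)=2\sqrt{\eta_i\Gamma_i}\,t-Y_i(t)$ satisfies
$$
dV=\mu(He_t)\,dt+dW,\qquad \mu(s)=(\sqrt{\kappa_i}\,s_i)_i,
$$
with $W$ a standard Brownian motion. Let $\mathcal F_t$ be the filtration of the record.

We use the reference measure $\mathbb P_0$ under which $V$ is Brownian and the flip rates are unchanged. Time will often be counted from a stopping time of the record, conditionally on its past. A *history* consists of an initial syndrome and a list of flips. If $s_u$ is its syndrome at time $u$, its likelihood is
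$$
\Lambda=\exp\Big(\int\mu(s_u)\cdot dV_u-\tfrac12\int|\mu(s_u)|^2du\Big).
$$

The *mass* of a set of histories is $\mathbb E_0[\Lambda 1_{\rm set}\mid V]$, with initial syndrome distributed as $p(0)$. The total mass $\mathcal Z$ is the density of the true law of the record with respect to $\mathbb P_0$. Posterior probabilities are masses divided by $\mathcal Z$.

Let $K(s,f)$ be the mass of the histories with net flip $f$, computed with initial syndrome equal to $s$. These kernels compose over successive intervals, and $\mathbb E_0\sum_fK(s,f)=1$.

In a tube of velocity $v$ and width $w$, a history with $N$ flips satisfies
$$
b^{-(N+1)}\le\Lambda\,e^{-\int G_v(s_u)du}\le b^{N+1},\qquad
G_v(s)=\mu(s)\cdot v-\tfrac12|\mu(s)|^2, \tag{3}
$$
where $b=\exp(2w\max_s|\mu(s)|)$. Indeed, the stochastic integral is a sum over $N+1$ increments of $V$.

We use two failure probabilities. The first, $P_D(T)$, is the probability that $e_T+D(He_T)$ is logical. It describes an ideal final syndrome measurement followed by $D$, which is majority vote for bit-flip codes.

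The second describes optimal recovery. Fix a logical Pauli operator $\bar Z$, and start from the maximally mixed state on one of its two eigenspaces in the code, chosen by a fair coin. Let $\chi(e)=\pm1$ according as $E^e$ commutes or anticommutes with $\bar Z$. Given the record, the two possible final states have trace distance
$$
\Delta_T=\sum_s|\psi_s(T)|,\qquad\psi_s=\sum_{e:\,He=s}\chi(e)\pi(e).
$$
The best guess of the coin from the record and the final state therefore fails with probability $(1-\mathbb E\Delta_T)/2$. Let $P_*(T)$ be the maximum of this quantity over $\bar Z$. Clearly $P_*\le P_D$.

The loop has **order at most $\nu$** if $P_*(\gamma^{-u})\to\frac12$ for every $u>\nu$. It has **order $\nu$** if in addition $P_D(\gamma^{-u})\to0$ for every $0<u<\nu$.

### 2.3 Protection under measurement only

The following bound is not new in substance (see [4, 6]). We include it as a benchmark.

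**Lemma 2.1.** *Let $k=\lceil d/2\rceil$. Without feedback, $P_*(T)\le CT(\gamma L)^k$ for $T\ge1$. The same holds if instantaneous Pauli corrections are applied on the basis of the record.*

*Proof.* Cut time into blocks of length $CL$, and read a syndrome from the signs of the increments of $Y$ in each block. For large $C$, a fault-free block is misread with probability at most $\gamma^k$. Group $k$ blocks into a run, and $k$ runs into a period. Outside an event of probability $CT(\gamma L)^k$, no fault-free block is misread, and any two consecutive periods contain fewer than $k$ faults. The last period may be incomplete.

Each complete period then contains a run whose readings agree. Any such run contains a fault-free block, so its reading is the true syndrome at some time in that period. Select one per period, starting with $0$ and ending with the exact final syndrome. Applying $D$ to successive differences recovers $E^{e_T}$ up to a stabilizer. Known Pauli corrections only change known signs in the signals, and can be removed. ∎

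## 3 Loss and protection under noise-assisted feedback

### 3.1 Steering the reduced filter

Put $\lambda=\frac12\min_i\kappa_i$.

**Lemma 3.1.** *Given $\delta,\zeta\in(0,\frac12)$, there are $c>0$ and, for each syndrome $s$, a tube of duration $2$, all independent of $\gamma$, with the following properties. If $p_s(0)\ge\delta$ and $V$ lies in this tube, then:*

1. *$p_s\ge1-\zeta$ throughout $[1,2]$;*
2. *$\sum_fK(s',f)\le1/c$ and $K(s',0)\ge c$ for every $s'$;*
3. *if $1-\zeta\ge\max_j\alpha_j$, then also $K(s',D(s))\ge c$ for every $s'$.*

*Proof.* Take width $1$ and $v_i=\sqrt{\kappa_i}\,(\frac12+R(s_i-\frac12))$. Then $G_v(s)-G_v(s')\ge R\lambda$ for $s'\ne s$. Under $\mathbb P_0$, given $V$, the number of flips is Poisson with bounded intensity.

Fix $t\in[1,2]$ and $h\in(0,1)$. A history ending outside $s$ either stays outside $s$ during $[t-h,t]$ or flips in that interval. By (3) and Cauchy–Schwarz, these histories have mass at most
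$$
Ce^{G_v(s)t}\big(e^{-R\lambda h}+\sqrt h\big).
$$
The constant history at $s$ has mass at least $c\delta e^{G_v(s)t}$. Neither constant depends on $R$ or $h$. Choosing $h$ small and then $R$ large proves item 1.

With $R$ fixed, item 2 follows from (3). Under the hypothesis of item 3, all drives in the support of $D(s)$ are on during $[1,2]$. The histories in which each of them induces one flip, and nothing else happens, have mass bounded below. ∎

Given a constant $C_1$, we say that the filter is *at rest* if $p_s\le C_1\gamma^{\|s\|}$ for all $s\ne0$. Let $t_*=nL/\lambda$.

**Lemma 3.2.** *Given $\delta,\varepsilon>0$, there are $c,C_1$ such that the following holds for small $\gamma$. If $p_s(0)\ge\delta$, there is an event for the record on $[0,t_*+4]$, of $\mathbb P_0$-probability at least $\gamma^\varepsilon$, on which $K(s,D(s))\ge c$ and the filter ends at rest.*

*Proof.* First apply Lemma 3.1 to $s$. Items 2 and 3 give $K(s,D(s))\ge c$ and $p_0\ge c$. Second, apply it to the syndrome $0$, to reach $p_0\ge1-\zeta$ with $\zeta$ chosen below.

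Third, reset the clock and follow a tube of velocity $0$, width $w$ and duration $t_*$. By (1), for large $w$ the three steps together have $\mathbb P_0$-probability at least $\gamma^\varepsilon$.

Consider $t\le t_*$, up to the first time a gain switches on. We have $G_0(0)=0$ and $G_0\le-\lambda$ elsewhere. Take a history ending at $s'\ne0$, and put $r=\|s'\|$.

If it has fewer than $r$ faults, it never visits $0$. Such histories have mass at most $\zeta be^{-\lambda t}e^{bn\gamma t}$. Otherwise it avoids $0$ after its $r$-th last fault. Integrating over the last $r$ holding times bounds the mass of those histories by
$$
\sum_{N\ge r}b^{N+1}(n\gamma)^N\lambda^{-r}\frac{t^{N-r}}{(N-r)!}=b\,(bn\gamma/\lambda)^re^{bn\gamma t}.
$$
The constant history at $0$ has mass at least $\frac14$. Hence
$$
p_{s'}(t)\le8b\big[(bn\gamma/\lambda)^{\|s'\|}+\zeta e^{-\lambda t}\big]. \tag{4}
$$

For $\zeta$ small in terms of $b$, this keeps $p_0>\frac12$, so no gain switches on. Thus $K(0,0)\ge\frac12$ in the third step. Since $e^{-\lambda t_*}=\gamma^n$, the filter ends at rest. ∎

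Some syndrome always has $p_s\ge2^{-n}$, and on the corresponding event $\mathcal Z\ge c$. The lemma therefore implies a recurrence property under the true law.

**(R)** *For every $\varepsilon>0$ there are $C_1,C_2$ such that, for small $\gamma$ and from any state of the filter and gains, the filter is at rest at some time in $[1,C_2L]$ with probability at least $\gamma^\varepsilon$.*

### 3.2 Irreversible loss

For $\theta\in\mathbb R^m$, define
$$
G(s)=\sum_i\kappa_is_i(\theta_i-\tfrac12),\qquad I=\tfrac12\sum_i\kappa_i\theta_i^2 .
$$
These are $G_v(s)$ and $\frac12|v|^2$ for the velocity $v_i=\sqrt{\kappa_i}\,\theta_i$.

**Theorem 3.1.** *Let the thresholds and amplitudes be fixed. Suppose that $z=1_A+D(H1_A)$ is logical, and that $\theta$ and $g>0$ satisfy*
$$
G(s)\le g\|s\|\ \text{ for all }s,\qquad G(H1_j)=g\ \text{ for }j\in A. \tag{5}
$$
*Put $\nu=I/g$. For every $\varepsilon>0$, all small $\gamma$ and all $T\ge L^2$,*
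$$
P_*(T)\ge(\tfrac12-\varepsilon)\big(1-e^{-\gamma^{\nu+\varepsilon}T}\big).
$$
*In particular the order is at most $I/g$.*

*Proof.* We construct a set of records on which the net flips $0$ and $z$ have comparable masses, and then accumulate the resulting loss.

*Step 1: making all errors in $A$ plausible.* Start at rest, and follow the tube of velocity $v$ and width $w$. Put $y=\gamma e^{gt}$, and consider times with $y\le1$ before any gain switches on.

By (3) and (5), a history starting at $s_0$ with faults at $u_1,\dots,u_N$ has likelihood at most
$$
b^{N+1}e^{g\|s_0\|t}\prod_{l}e^{g(t-u_l)}.
$$
For given $s_0$ and $N$, the mass is therefore at most $Cy^{\|s_0\|}(bny/g)^N/N!$. The sum over $(s_0,N)\ne(0,0)$ is at most $Cy$. The constant history at $0$ has mass between $\frac12$ and $1$.

Fix $y_0\in(0,1]$ with $Cy_0\le\frac14$. Then $p_0\ge\frac23$, and the gains stay off, until $t_A=(L+\ln y_0)/g$. At that time
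$$
\mathcal Z\le2,\qquad K(0,0)\ge\tfrac12,\qquad K(0,1_j)\ge c\gamma e^{g(t_A-1)}\ge c\quad(j\in A).
$$
The last bound uses a single fault $j$ in the first unit of time. For large $w$, (1) gives this tube $\mathbb P_0$-probability at least $\gamma^{\nu+\varepsilon/4}$.

*Step 2: driving them in turn.* Keep computing $K$ from the start of Step 1. Call a pattern $f$ *charged* if $K(0,f)$ is bounded below independently of $\gamma$. While $\mathcal Z$ is bounded, a charged pattern has $p_{Hf}\ge c$, so Lemma 3.1 applies to $Hf$.

This application costs a constant factor in probability and keeps $\mathcal Z$ bounded. It preserves all charged patterns and charges their translates by $D(Hf)$.

Apply it successively to $f=1_j$ for $j\in A$. Since $D(H1_j)=1_j$, the pattern $1_A$ becomes charged. Apply it once more, to $f=1_A$. Now both $0$ and $z$ are charged.

*Step 3: accumulation.* Fix $\delta>0$ and precede these steps by Lemma 3.2. We obtain a window of deterministic length $\ell=O(L)$ with the following property. Whenever $p_s\ge\delta$ at its start, there is an event of $\mathbb P_0$-probability at least $\gamma^{\nu+\varepsilon/2}$ on which
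$$
K(s,D(s))\ge c,\qquad K(s,D(s)+z)\ge c. \tag{6}
$$

Choose $\bar Z$ with $\chi(z)=-1$. Bayes' formula and the triangle inequality give
$$
\mathbb E[\Delta_{t+\ell}\mid\mathcal F_t]\le\sum_s|\psi_s(t)|\;\mathbb E_0\sum_{s'}\Big|\sum_{f:\,Hf=s+s'}\chi(f)K(s,f)\Big|.
$$
Each expectation on the right is at most $1$, for a window of any length. Hence $\mathbb E\Delta_t$ is nonincreasing.

The two terms in (6) have the same final syndrome and opposite signs. So when $p_s\ge\delta$, the expectation is at most $1-q$, with $q=2c\gamma^{\nu+\varepsilon/2}$. Since $|\psi_s|\le p_s$,
$$
\mathbb E[\Delta_{t+\ell}\mid\mathcal F_t]\le(1-q)\Delta_t+q\,2^n\delta .
$$
Iterating from $\Delta_0=1$ yields
$$
1-\mathbb E\Delta_T\ge(1-2^n\delta)\big(1-(1-q)^{\lfloor T/\ell\rfloor}\big).
$$
Taking $2^n\delta\le\varepsilon$ concludes the proof. ∎

**Remark 3.1.** The histories that charge $z$ in Step 2 contain only induced flips. The controller itself applies the logical operator, and the record does not determine whether it has done so.

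### 3.3 Guaranteed protection

For $x\in[0,\infty)^n$, compute $\theta=Hx$ over the reals and put
$$
Q(x)=\sum_i\kappa_i\theta_i(\theta_i-1).
$$
The next theorem includes a parameter $a$ for use in Section 4.2. For fixed thresholds, its assumptions on the controller hold with $a=0$.

**Theorem 3.2.** *Assume (R), and $1-\alpha_j\le\gamma^a$ for all $j$, with $a\ge0$. Let $k\ge2$ be such that $D(He)=e$ whenever $|e|<k$. Suppose that for every set $A$ of $k$ indices and every $l\in A$, there is $x\ge0$ supported in $A$ with*
$$
Q(x1_{A'})\le0\ \ (A'\subseteq A),\qquad\sum_{j\ne l}x_j\le1\le\sum_jx_j,\qquad\sum_jx_j+ax_l\ge\nu, \tag{7}
$$
*where $x1_{A'}$ is the restriction of $x$ to $A'$. Then for every $\varepsilon>0$, all small $\gamma$ and all $T\ge1$,*
$$
P_D(T)\le T\gamma^{\min(\nu,2)-\varepsilon}.
$$

*Proof.* Take $\varepsilon$ small and $U=\lceil\gamma^{-2\varepsilon}\rceil$. It suffices to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$.

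*Step 1: cycles.* Divide time into cycles. Each ends at the first time, at least one unit after its start, when the filter is at rest. By (R), a cycle lasts longer than $U$ with conditional probability at most
$$
(1-\gamma^\varepsilon)^{\lfloor U/(C_2L)\rfloor}\le\gamma^2 .
$$

Count time from the start of a cycle, and put $\tilde e_t=D(He_0)+e_t-e_0$. Call the cycle *bad* if it lasts longer than $U$, or if $|\tilde e_t|\ge k$ for some $t\le U$. If no cycle starting before $T$ is bad, induction gives $\tilde e=e$ and $|e_T|<k$. There are at most $T+1$ such cycles, so it remains to treat one.

Count the nonzero coordinates of $\tilde e_0$ as faults at time $0$. Since the filter starts at rest, $[0,U]$ contains a fault with probability at most $C\gamma U$. It contains at least two with probability at most $C(\gamma U)^2$.

Let $\tau$ be the first time a gain switches on, and $l$ its index. If $\tau>U$, reaching $|\tilde e|\ge k$ requires two faults. We may thus restrict attention to $\tau\le U$. This event has probability at most $C\gamma U$, because at time $\tau$ the posterior probability of a fault exceeds $\frac12$.

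*Step 2: which drives can be activated.* Let $q_j(t)$ be the probability, given $\mathcal F_t$, that coordinate $j$ has a fault in $[0,U]$. This is a continuous martingale. Define
$$
J=\Big\{j:\ j\text{ has a fault in }[0,U],\ \text{or }\sup_{\tau\le t\le U}q_j(t)\ge\tfrac1{2n}\Big\}.
$$
Doob's inequality gives $\mathbb P(j\in J\mid\mathcal F_\tau)\le(2n+1)q_j(\tau)$.

We claim that if $|J|<k$, no drive outside $J$ is activated in $[0,U]$. Otherwise, let $t$ be the first such activation, of a drive $j\notin J$. No coordinate $i\notin J$ has yet been driven, so the posterior probability that $\tilde e_{t,i}=1$ is at most $q_i(t)<1/(2n)$.

More than half of the posterior is then carried by patterns supported in $J$. These patterns equal their own corrections and do not contain $j$. Hence $\bar p_j<\frac12$, a contradiction.

It follows that $|\tilde e_t|\ge k$ requires $|J|\ge k$.

*Step 3: reduction to the first alarm.* Given $\mathcal F_\tau$, consider the faults in $[0,\tau]$. Let $y_0$ be the probability that there is none, $y_j$ the probability that there is exactly one and it is on $j$, and $r$ the probability that there are at least two. Then
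$$
q_j(\tau)\le y_j+r+\gamma U,\qquad\mathbb E[r+\gamma U;\ \tau\le U]\le C(\gamma U)^2 .
$$

We may therefore discard the event $r>\frac14$. We also discard the event that $|V_u-V_{u'}|>\varepsilon L$ for some $u,u'\le\tau$ with $|u-u'|\le1$. Since $V$ has bounded drift, this costs at most $CUe^{-c\varepsilon^2L^2}\le\gamma^2$. Let $\Omega\in\mathcal F_\tau$ be what remains of $\{\tau\le U\}$.

On $\Omega$, the condition $\bar p_l\ge\alpha_l$ implies
$$
y_l\ge\tfrac14,\qquad y_0\le\gamma^a,\qquad y_j\le\gamma^a\quad(j\ne l).
$$
Let $A$ consist of $l$ and the $k-1$ other coordinates with largest $y_j$. Let $y_*$ be the smallest of these $k-1$ values. Outside a set of $k-1$ coordinates we have $y_j\le y_*$, so
$$
\mathbb P(|J|\ge k\mid\mathcal F_\tau)\le C(y_*+r+\gamma U).
$$
It remains to bound $\mathbb E[y_*;\Omega]=\mathbb E_0[\mathcal Zy_*;\Omega]$.

*Step 4: a product supermartingale.* Put $\mu_j=\mu(H1_j)$ and
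$$
\Lambda_j(u,t)=e^{\mu_j\cdot(V_t-V_u)-|\mu_j|^2(t-u)/2},\qquad
\varphi_j=C_1\gamma\Lambda_j(0,\tau)+\gamma\int_0^\tau\Lambda_j(u,\tau)\,du .
$$
No drive acts before $\tau$, so $y_j\le\varphi_j/\mathcal Z$ and $y_0\ge1/(2\mathcal Z)$. In particular $\mathcal Z\ge\gamma^{-a}/2$.

Take $x$ from (7) for the pair $(A,l)$, and let $X=\sum_jx_j$. On $\Omega$,
$$
\mathcal Zy_*\le C\mathcal Z\,\gamma^{a(1-X+x_l)}\prod_jy_j^{x_j}
\le C\gamma^{a(1-X+x_l)}\mathcal Z^{1-X}\prod_j\varphi_j^{x_j}
\le C\gamma^{ax_l}\prod_j\varphi_j^{x_j}.
$$
The bound on the oscillations of $V$ gives
$$
\varphi_j\le\gamma^{1-O(\varepsilon)}\max_{u\in\{0,1,\dots,\lfloor\tau\rfloor\}}\Lambda_j(u,\tau).
$$

Now fix $(A,l)$ and integers $u_j\le U$. Under $\mathbb P_0$, the process $\prod_{j\in A}\Lambda_j(u_j\wedge t,t)^{x_j}$ has relative drift $\frac12Q(x1_{A'})$, where $A'=\{j:u_j\le t\}$. By (7) it is a supermartingale, with expectation at most $1$ at $\tau\wedge U$.

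Summing over the at most $C(U+1)^k$ choices gives $\mathbb E[y_*;\Omega]\le\gamma^{\nu-O(\varepsilon)}$. All discarded terms are at most $\gamma^{2-O(\varepsilon)}$. ∎

## 4 On the order of protection of specific codes

### 4.1 Fixed thresholds

The two bounds meet through a simple identity. If $\theta=Hx$ with $x$ supported in $A$, then $\sum_jx_jG(H1_j)=I+\frac12Q(x)$. Under (5), therefore,
$$
Q(x)=0\quad\Longrightarrow\quad I/g=\sum_jx_j. \tag{8}
$$

**Theorem 4.1.** *Consider the three-qubit bit-flip code with $S_1=Z_2Z_3$, $S_2=Z_1Z_3$ and $S_3=Z_1Z_2$. Label the qubits so that $0\le\kappa_1\le\kappa_2\le\kappa_3$, with $\kappa_2>0$; a check of strength zero is omitted. For any fixed thresholds and amplitudes the order is $1+\xi$, where $\xi$ is the positive root of*
$$
\frac{\kappa_1\kappa_2}{\kappa_1+\kappa_2}\,\xi^2+\kappa_3\,\xi(1+\xi)=\frac{\kappa_1+\kappa_2}4 .
$$
*This order is at most $4/3$, with equality exactly for equal strengths. For two parities of equal strength it is $(1+\sqrt2)/2$.*

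*Proof.* For $\{i,j,l\}=\{1,2,3\}$, put $\omega_i=\kappa_j\kappa_l/(\kappa_j+\kappa_l)$ and
$$
F_i(\xi)=\omega_i\xi^2+\kappa_i\xi(1+\xi)-\tfrac14(\kappa_j+\kappa_l).
$$
Thus $F_3(\xi)=0$. Since $\omega_3\ge\kappa_1/2$, we have $36F_3(\frac13)\ge16\kappa_3-7\kappa_1-9\kappa_2\ge0$. Hence $\xi\le\frac13$, with equality exactly for equal strengths.

For $A=\{j,l\}$, take
$$
x_j=\tfrac12+\frac{\xi\kappa_j}{\kappa_j+\kappa_l},\qquad x_l=\tfrac12+\frac{\xi\kappa_l}{\kappa_j+\kappa_l}.
$$
Then $x_j+x_l=1+\xi$ and $Q(x)=F_i(\xi)$. Both entries lie in $[0,1]$, so $Q$ is nonpositive on each alone. Moreover $|\omega_3-\omega_i|\le\kappa_3-\kappa_i$, which gives
$$
F_3(\xi)-F_i(\xi)=(\omega_3-\omega_i)\xi^2+(\kappa_3-\kappa_i)(\xi+\tfrac12)^2\ge0 .
$$
So Theorem 3.2 applies with $k=2$ and $\nu=1+\xi$.

For the converse take $A=\{1,2\}$, so that $z=111$, and $\theta=Hx$. Then
$$
G(H1_1)=G(H1_2)=\omega_3\xi+\kappa_3(\xi+\tfrac12)=:g,\qquad G(H1_3)=2\omega_3\xi\le g .
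$$
Theorem 3.1 and (8) conclude. ∎

**Theorem 4.2.** *Assume equal measurement strengths and any fixed thresholds and amplitudes.*

1. *For odd $n\ge3$, the $n$-qubit bit-flip code with checks $S_i=\prod_{j\ne i}Z_j$ has order $1+1/n$.*
2. *The five-qubit code with checks $XZZXI$, $IXZZX$, $XIXZZ$, $ZXIXZ$ and all fifteen single-qubit Pauli errors has order $\frac12+\frac1{\sqrt3}\approx1.077$.*
3. *The toric code of odd distance $d\ge3$, with its usual checks and bit-flip errors, has order at most $(d+3)/4$.*
4. *Any code of Section 2.1 for which all nontrivial stabilizers are measured has order at most $2k/(k+1)<2$, where $k=\lceil d/2\rceil$.*

*Proof.* The criteria are unchanged by a common rescaling of the $\kappa_i$, so take $\kappa_i=1$.

*Item 1.* Since $He=|e|\mathbf 1+e$ modulo $2$, the kernel of $H$ is $\{0,\mathbf 1\}$. Hence $d=n$, and $D$ is majority vote. Let $|A|=k=(n+1)/2$, and take $x_j=2/n$ on $A$. For $|A'|=r\ge1$,
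$$
Q(x1_{A'})=\frac{2r}n\Big[\frac2n\big(n-1+(r-1)(n-2)\big)-(n-1)\Big].
$$
The bracket increases with $r$ and vanishes at $r=k$. Also $\sum_{j\ne l}x_j=1-1/n$ and $\sum_jx_j=1+1/n$. This proves (7).

With $\theta=Hx$, we have $\theta_i=1-1/n$ on $A$ and $\theta_i=1+1/n$ elsewhere. Thus $G(H1_j)=g=(n-1)/2$ on $A$, and it is smaller off $A$. Every syndrome satisfies
$$
G(s)\le\sum_i(\theta_i-\tfrac12)=\frac n2-\frac1n\le2g .
$$
So (5) holds, and (8) gives the matching bound.

*Item 2.* Put $\nu=\frac12+\frac1{\sqrt3}$, so that $3\nu(\nu-1)=\frac14$. Of any two errors, one flips a check that the other does not. Give that error $x=\frac12$ and the other $x=\nu-\frac12$. They share at most three checks, so $Q\le3\nu(\nu-1)-\frac14=0$. Both entries lie in $[0,1]$, and (7) holds with $k=2$.

For the converse take $A=\{Y_3,Y_4\}$, with syndromes $1110$ and $1111$. The decoder adds $X_1$, and $X_1Y_3Y_4$ is logical. The choice above gives $\theta=(\nu,\nu,\nu,\frac12)$ and $Q=0$. Then $G(s)=(\nu-\frac12)(s_1+s_2+s_3)$, which satisfies (5).

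*Item 3.* View errors as edges, and the checks detecting them as vertices. Let $A$ consist of $k=(d+1)/2$ consecutive edges of a straight noncontractible loop. The unique minimum-weight correction is the rest of the loop, so $z$ is logical.

Take $\theta=1$ on the $k+1$ vertices of $A$, and $\theta=0$ on all other checks. Then $G(He)\le|He|/2\le|e|$, with equality on the edges of $A$. Thus $g=1$ and $I=(k+1)/2=(d+3)/4$.

*Item 4.* Split a logical pattern of weight $d$ into two parts of weight at most $k$. They have the same syndrome, so $D$ miscorrects one of them. Call its support $A$, put $r=|A|$, and take $\theta=Hx$ with $x_j=2/(r+1)$ on $A$.

For a uniformly random stabilizer $S_i$, the bits $s_i$ of distinct nonzero syndromes are uniform and pairwise independent. After division by the size of the group, $G(s)$ therefore equals $\frac14$ when $s=H1_j$ with $j\in A$. It equals $\frac{r-1}{4(r+1)}$ for every other nonzero syndrome. Likewise $I=\frac r{2(r+1)}$. So (5) holds, and $I/g=2r/(r+1)\le2k/(k+1)$. ∎

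### 4.2 Thresholds adapted to the error rate

It was noticed in [2] that a threshold closer to $1$ can improve the fidelity. We now determine how close it must be to recover second order.

**Theorem 4.3.** *Consider the three-qubit code with three equal strengths. Let $\alpha_j=1-\gamma^a$ with $0<a<1$. Keep the $\beta_j$ fixed, and keep the amplitudes between two positive constants. Then*
$$
\sup_{T\ge1}\frac{P_D(T)}T=\gamma^{\min(2,\nu_a)+o(1)},\qquad\nu_a=\frac{2+a+2\sqrt{1+a+a^2}}3 .
$$
*The exponent equals $2$ if and only if $a\ge2\sqrt2-2$.*

*Proof.* Rescale time so that $\kappa_i=1$. We use the following consequence of (3). In a tube of fixed velocity, small width $w'$ and short duration $h$, no population falls below $b^{-2}e^{-Ch}$ times its initial value. This factor tends to $1$ as $w',h\to0$. Hence a drive that is on while $\bar p_j$ is close to $1$ stays on for time $h$ in such a *narrow tube*.

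*Recurrence.* The last two steps of Lemma 3.2 do not depend on the $\alpha_j$. To prove (R), it thus suffices to reach $p_0\ge c$ in time $O(L)$, with probability at least $\gamma^\varepsilon$. Some syndrome has $p_s\ge\frac14$, and we may assume $s=H1_j$. Lemma 3.1 brings $p_s$ above $1-\zeta$, which switches off the other two drives.

If $\sigma_j=0$, follow a wide tube of velocity $\mu(s)$ until it switches on. Relabelling syndromes by $s'\mapsto s'+s$ turns this into the third step of Lemma 3.2. It has probability at least $\gamma^{\varepsilon/2}$ under the true law. By (4), $p_s$ stays above $1-C\zeta$, and would exceed $1-C\gamma>\alpha_j$ by time $t_*$. So the drive switches on by then.

In either case, for small $\zeta$, a narrow tube keeps the drive on for time $h$. Histories with one induced flip then give $p_0\ge c$. This proves (R).

*Upper bound.* Put $\varrho=\sqrt{1+a+a^2}$ and
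$$
x_1=\frac13+\frac{1+2a}{3\varrho},\qquad x_2=\frac13+\frac{1-a}{3\varrho}.
$$
Both lie in $[0,1]$ and their sum exceeds $1$. Direct computation gives
$$
Q(x)=2(x_1^2+x_1x_2+x_2^2-x_1-x_2)=0,\qquad(1+a)x_1+x_2=\nu_a .
$$
By symmetry, Theorem 3.2 applies with $\nu=\nu_a$.

*Lower bound.* Two faults on different qubits in a fixed time, with no other flip, have probability at least $c\gamma^2$. It remains to find $T=O(L)$ with $P_D(T)\ge\gamma^{\nu_a+\varepsilon}$.

Take the velocity $v=H(x_1,x_2,0)$, computed over the reals, and write $G_j=G_v(H1_j)$. Then
$$
G_1=\frac{1+a}\varrho>G_2=\frac1\varrho>G_3,\qquad\tfrac12|v|^2\varrho=\nu_a .
$$
Let $T=\varrho L+M$, with $M$ a large constant. From the initial state, follow a wide tube of velocity $v$ until $\varrho L-M$. Continue until $T$ with the same velocity and width $w'/2$. By (1), this has $\mathbb P_0$-probability at least $\gamma^{\nu_a+\varepsilon/2}$.

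Before the first alarm, histories with two or more faults have mass at most $C(\gamma L)^2e^{G_1T}=o(1)$. At time $t=\varrho L+u$, (3) therefore gives the following masses, up to $o(1)$:

- Syndrome $0$ has mass $1$.
- Syndromes $H1_2$ and $H1_3$ have mass at most $Ce^{G_2u}$.
- Syndrome $H1_1$ has mass at most $C\gamma^{-a}e^{G_1u}$, and at least $c\gamma^{-a}e^{G_1u}$ if $t\ge1$.

The constants in this list do not depend on $M$. For large $M$, the first alarm is thus on qubit $1$, at a time $\tau\in[\varrho L-M,T-1]$. The narrow tube keeps that drive on during $[\tau,\tau+h]$.

Consider histories with a fault on qubit $2$ during $[0,1]$, an induced flip of qubit $1$ during $[\tau,\tau+h]$, and nothing else. Their mass is at least $c\gamma e^{G_2\varrho L}=c$. They end in the pattern $110$, on which majority vote fails. Hence $P_D(T)\ge c\gamma^{\nu_a+\varepsilon/2}$.

Finally, $\nu_a$ is increasing, and $\nu_a=2$ reduces to $a^2+4a-4=0$. ∎

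## 5 Conclusion

Exponential stabilization of a code space can come with a polynomial reduction in the lifetime of the encoded information. For noise-assisted feedback with the reduced filter and fixed parameters, the exact orders found here depend only on the overlaps and relative strengths of the checks. They are independent of the thresholds and amplitudes, and optimal decoding of the record does not improve them. In the three-qubit scheme, second order is recovered when the trigger threshold approaches $1$ as a sufficiently large power of $\gamma$, within the range of Theorem 4.3.

These results are asymptotic and give no usable constants at moderate $\gamma$, so they do not conflict with the improvement over a bare qubit simulated in [2]. We have not treated a controller or decoder that knows the Brownian drives. For items 3 and 4 of Theorem 4.2 we have proved only upper bounds on the order, and the exact value for the toric code remains open.
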